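# The Optimal Number of Independence Tests for Sparse Causal Structure Learning with Latent Variables and Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many conditional independence (CI) tests are needed to learn a maximal ancestral graph (MAG) up to Markov equivalence. The L-MARVEL algorithm uses $\mathcal O(n^2+n\Delta^2 2^{\Delta})$ tests, where $n$ is the number of observed variables and $\Delta$ measures the size of a district together with its parents. Even in a sparse MAG, $\Delta$ can be of order $n$. We determine how far this bound can be improved on sparse MAGs. For every fixed maximum degree $d\ge13$, we give a sound and complete randomized algorithm that performs $\mathcal O(n^2+n\Delta^{d-4})$ tests in expectation. It needs no chordality assumption on the edges due to selection bias. We also construct MAGs on which every algorithm needs this many tests, up to a factor polylogarithmic in $\Delta$. In particular, the optimal number of tests for MAGs of degree $d$ is $\tilde\Theta(n^{d-3})$. The best published bounds we know of for this class are $\mathcal O(n^{2d+4})$ and $\Omega(n^2)$.

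## 1 Introduction

When some variables of a causal system are hidden and others influence which samples are observed, the independences among the observed variables are described by a MAG [9]. Constraint-based methods such as FCI [11, 14] recover its Markov equivalence class from CI tests. The number of tests is the usual measure of their cost.

Two kinds of guarantees are available for complete methods. The first depends on the maximum degree $d$. Claassen, Mooij and Heskes [3] showed that their FCI+ algorithm needs $\mathcal O(n^{2d+4})$ tests. They set the goal of approaching the $\mathcal O(n^{d+2})$ bound that the PC algorithm achieves on directed acyclic graphs (DAGs). The faster RFCI algorithm [4] gives up completeness.

The second kind depends on the size of Markov boundaries. Akbari, Mokhtarian, Ghassami and Kiyavash [1] showed that L-MARVEL needs $\mathcal O(n^2+n\Delta^2 2^\Delta)$ tests when the undirected part of the MAG is chordal. They also proved a lower bound of $\Omega(n^2+n\Delta2^\Delta)$; see also [7].

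For DAGs we have $\Delta\le d$, so the problem is quadratic at fixed degree. For MAGs, a single long bidirected path makes $\Delta$ large. The lower bound of [1] does not explain this case, because it uses cliques of size $\Delta+1$. The more recent lower bound of Franquesa Monés, Zhang and Uhler [5] also rests on cliques. At fixed degree, neither exceeds order $n^2$.

In this paper, we find the optimal exponents of $n$ and $\Delta$ at fixed degree. Our contributions are the following.

- We give an algorithm, SPLIT, that learns every MAG of degree at most $d\ge13$ with $\mathcal O_d(n^2+n\Delta^{d-4})$ tests in expectation (Theorem 1). For $\Delta=n$, this is fewer tests than a single variable has possible parent sets.
- We prove that every adaptive randomized algorithm needs $\Omega_d(n^2+n\Delta^{d-4}/\log^{2d-6}\Delta)$ tests, even with conditioning sets of unrestricted size (Theorem 2).
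- We conclude that the exponent for degree $d$ is exactly $d-3$ (Corollary 1). In contrast with DAGs, no bound of the form $f(d)\,n^{\mathcal O(1)}$ is possible.

The number three has the same origin in both bounds. A district is hard to take apart when its colliders are opened by their descendants. Many of its vertices must then spend two edges on spouses and one on a child, which leaves $d-3$ for parents. Our construction forces a learner to guess a set of this size. Our algorithm ensures that an expensive guess yields proportionally large progress.

Several ingredients come from earlier work. The initial Markov boundary step follows [1, 8]. Closing a set under minimal separators is the idea behind FCI+ [3], and Section 3.1 develops a local version of it. Growing an ancestral set by excluding descendants was developed for DAGs by Shiragur, Zhang and Uhler [10] and extended in [5]. The main new ingredients are the amortized breaking of districts and the construction that matches it.

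Section 2 fixes the notation and the problem. Section 3 presents the algorithm and both bounds, and Section 4 discusses their scope. The appendices contain all proofs.

## 2 Preliminaries and problem description

### 2.1 Terminology

A mixed graph has at most one edge between two vertices, of type $\to$, $\leftrightarrow$ or $-$. We write $Pa(X)$, $Ch(X)$, $Sp(X)$ and $N(X)$ for the parents, children, spouses ($\leftrightarrow$) and neighbors ($-$) of $X$. The sets $Anc(X)$ and $De(X)$ of ancestors and descendants contain $X$. These notations extend to sets by taking unions. The degree of a vertex counts edges of all types.

A *walk* may repeat vertices, whereas a *path* may not. An interior occurrence of a vertex is a *collider* if both incident edges have an arrowhead there, and a *non-collider* otherwise. A *collider path* has no non-colliders, so a single edge is one.

A path between $X,Y\notin\mathbf Z$ is *m-connecting* given $\mathbf Z$ if its non-colliders are outside $\mathbf Z$ and its colliders are in $Anc(\mathbf Z\cup\{X,Y\})$. If no such path exists, $\mathbf Z$ *separates* $X$ and $Y$, written $X\perp Y\mid\mathbf Z$. A separator is *irreducible* if no single element can be dropped from it.

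A mixed graph is *ancestral* if it has no directed cycle, no vertex is an ancestor of one of its spouses, and no vertex with a neighbor has a parent or spouse. It is a *MAG* if, in addition, every non-adjacent pair has a separator. MAGs with the same separations are *Markov equivalent*, and their class is represented by a partial ancestral graph (PAG).

A *district* is a connected component of the bidirected edges. Let $Dis(X)$ be the set of other vertices in the district of $X$. Following [1], put
$$Pa^+(X)=Pa(X)\cup Dis(X)\cup Pa(Dis(X))\cup N(X),\qquad \Delta^+_{\rm in}(\mathcal M)=\max_X|Pa^+(X)|.$$
The *Markov boundary* $Mb(X)$ consists of the vertices joined to $X$ by a collider path. If $Y\in Mb(X)$, we call $\{X,Y\}$ an *Mb-pair*.

Let $\mathbf U$ be the set of vertices that have a neighbor. We also use
$$In(X)=Pa(X)\cup N(X),\qquad R(X)=De(\{X\}\cup Sp(X)),\qquad Anc^+(\mathbf X)=Anc(\mathbf X)\cup\mathbf U.$$
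A set $\mathbf B$ is *ancestral* if $Anc^+(\mathbf B)=\mathbf B$. In particular, every ancestral set contains $\mathbf U$.

### 2.2 Problem description

An unknown DAG with latent and selection variables induces a MAG $\mathcal M$ on the observed variables $\mathbf O$. We assume faithfulness and exact tests, so one CI test reveals whether $X\perp Y\mid\mathbf Z$ in $\mathcal M$. Every MAG is induced by some DAG [9], and every DAG has a faithful distribution [11]. The task is to output the PAG of $\mathcal M$.

For $2\le\Delta\le n$, let $\mathfrak M(n,d,\Delta)$ be the class of MAGs with $n$ vertices, maximum degree at most $d$, and $\Delta^+_{\rm in}\le\Delta$. The notations $\mathcal O_d$ and $\Omega_d$ hide factors that depend only on $d$.

A collider path from $X$ ends in $Pa^+(X)$, at a child $T$ of $X$, or in $Pa^+(T)$ for such a child. Hence, in this class,
$$|Mb(X)|\le(d+1)(\Delta+1).\tag{1}$$

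We use the following result of Zhang [14]. Given the correct adjacencies and one separator for each non-adjacent pair, the orientation rules R0–R10 produce the PAG without further tests.

## 3 SPLIT Algorithm

SPLIT takes $d$ as input but does not need $\Delta$. It caches all answers, so no test is performed twice.

The algorithm keeps a table $Sep$ whose entries are never changed. To *record* a separator of $X,Y$ means to drop elements until it is irreducible and to store the result as $Sep(X,Y)$. A set is *solved* if every non-adjacent Mb-pair in it has an entry. The adjacent pairs of a solved set are thus exactly its Mb-pairs without an entry.

The algorithm also keeps an ordered partition of $\mathbf O$. A *prefix* is a union of initial parts. We maintain the following.

**Invariant.** Every non-empty prefix is ancestral, and a distinguished prefix $\mathbf A$, possibly empty, is solved.

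To *split* a part $\mathbf C$ by a set $\mathbf W$ means to replace it with $\mathbf C\setminus\mathbf W$ followed by $\mathbf C\cap\mathbf W$, omitting empty parts. Below, $m_0$ is a sufficiently large constant depending only on $d$.

**Algorithm 1: SPLIT.**

1. Find all Markov boundaries by testing each pair given all other variables.
2. For each pair with $Y\notin Mb(X)$ and $Mb(X)\cap Mb(Y)\ne\varnothing$, record the separator $Mb(X)$.
3. Start with the single part $\mathbf O$ and with $\mathbf A=\varnothing$.
4. While $\mathbf A\neq\mathbf O$, let $\mathbf C$ be the first part after $\mathbf A$ and perform a *round*:
   - (a) Call **FindInterface**. If it splits $\mathbf C$, end the round. Otherwise it returns a set $\mathbf I\subseteq\mathbf A$.
   - (b) For each $X\in\mathbf C$, compute the set $H(X)$ of all $Y\in Mb(X)\cap\mathbf C$ with $X\not\perp Y\mid (Mb(X)\cap(\mathbf A\cup\mathbf C))\setminus\{Y\}$.
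   - (c) If $|H(V)|\ge m_0$ for some $V\in\mathbf C$, call **Break**$(H(V)\cup\{V\})$ and end the round.
   - (d) Otherwise, for each $X\in\mathbf C$, let $\mathcal P(X)$ consist of all subsets of $\mathbf I\cup H(X)$. Call **Separate**$(\mathbf A\cup\mathbf C)$ and add $\mathbf C$ to $\mathbf A$. Then call **Attach**$(V)$ for every $V\notin\mathbf A$ with $Mb(V)\cap\mathbf C\neq\varnothing$.
5. Join the Mb-pairs without an entry and orient by [14]. For $Y\notin Mb(X)$, use the separator $Mb(X)$.

The next three subsections describe the subroutines.

### 3.1 Finding separators from candidate parent sets

Let $Cl(\mathbf X)$ be the smallest set $\mathbf W\supseteq\mathbf X$ that is closed under two rules.

- **Rule 1.** If $S,T\in\mathbf W$ have an entry, then $Sep(S,T)\subseteq\mathbf W$.
- **Rule 2.** If $T_0,T_l\in\mathbf W$ and $T_i\in Sep(T_{i-1},T_{i+1})$ for all $0<i<l$, then every $T_i$ is in $\mathbf W$.

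Computing this closure needs no tests. Rule 2 lets us avoid storing separators for distant pairs.

**Separate**$(\mathbf B)$ uses a family $\mathcal P(X)$ of candidates for $In(X)$ for each $X\in\mathbf B$. For $X\in\mathbf A$, this family always consists of all sets of vertices adjacent to $X$ in $\mathbf A$.

The routine considers every ordered Mb-pair $(X,Y)$ in $\mathbf B$ that has no entry and is not contained in $\mathbf A$. For all $\mathbf P\in\mathcal P(X)$ and $\mathbf Q\in\mathcal P(Y)$, it tests the pair given
$$\big(Cl(\{X,Y\}\cup\mathbf P\cup\mathbf Q)\cap Mb(X)\big)\setminus\{Y\}.\tag{2}$$
It records any separator it finds, and repeats until the table stops changing.

**Proposition 1.** *Suppose $\mathbf A$ is solved, $\mathbf B\supseteq\mathbf A$ is ancestral, and $In(X)\in\mathcal P(X)$ for all $X\in\mathbf B$. Then $\mathbf B$ is solved after Separate$(\mathbf B)$. Whether or not these assumptions hold, each quadruple $(X,Y,\mathbf P,\mathbf Q)$ gives at most $|Mb(X)|+1$ different sets in (2).*

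### 3.2 Finding the interface with the solved set

To find the parents of a new vertex, it is enough to guess either its parents or its spouses. One of these two sets has at most $\lfloor d/2\rfloor$ elements.

**Attach**$(V)$ builds $\mathcal P(V)$ as follows. For each $\mathbf S\subseteq Mb(V)\cap\mathbf A$ with $|\mathbf S|\le\lfloor d/2\rfloor$, it includes $\mathbf S$ itself. It also goes through all ways of choosing, for each $S\in\mathbf S$, a set $\mathbf K_S$ of vertices adjacent to $S$ in $\mathbf A$. For each choice it does the following.

1. Mark $\mathbf S$. Also mark every vertex of every sequence $T_0,T_1,\dots,T_l$ in $\mathbf A$ with $T_0\in\mathbf S$, $T_1\in\mathbf K_{T_0}$ and $T_i\in Sep(T_{i-1},T_{i+1})$ for $0<i<l$.
2. Let $\mathbf J$ be the unmarked part of $Mb(V)\cap\mathbf A$. Add the set $\{T\in\mathbf J:V\not\perp T\mid\mathbf J\setminus\{T\}\}$ to $\mathcal P(V)$.

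Finally, it calls Separate$(\mathbf A\cup\{V\})$. The marking step is a version of Meek's first orientation rule [6].

**Proposition 2.** *Suppose the invariant holds and $\mathbf A\ne\varnothing$. If $Pa(V)\subseteq\mathbf A$, then $\mathbf A\cup\{V\}$ is solved after Attach$(V)$.*

The algorithm does not know which vertices satisfy this hypothesis. It uses only that some vertex of $\mathbf C$ does.

**FindInterface** starts with $\mathbf I=\varnothing$. While some $T\in\mathbf A\setminus\mathbf I$ and $V\in\mathbf C$ form an Mb-pair without an entry, it does the following.

1. If an entry $Sep(T,V')$ with $V'\in\mathbf C$ is contained in $\mathbf A$, let $\mathbf Z$ be such an entry. Otherwise let $\mathbf Z=Mb(T)\cap\mathbf A$.
2. If $T\perp V\mid\mathbf Z$, record this separator.
3. Otherwise compute $\mathbf W=\{V'\in\mathbf C:T\not\perp V'\mid\mathbf Z\}$. If $\mathbf W=\mathbf C$, add $T$ to $\mathbf I$. If not, split $\mathbf C$ by $\mathbf W$ and stop.

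**Proposition 3.** *Suppose the invariant has held so far. Throughout FindInterface, $|\mathbf I|\le d$. The routine either splits $\mathbf C$ into two non-empty parts and preserves the invariant, or returns a set $\mathbf I$ containing every vertex of $\mathbf A$ that is adjacent to $\mathbf C$.*

### 3.3 Breaking large districts

If $X\perp Y\mid\mathbf Z$, define
$$Col(X,Y,\mathbf Z)=\{W\notin\mathbf Z\cup\{X,Y\}: W\not\perp X\mid\mathbf Z\ \text{ and }\ W\not\perp Y\mid\mathbf Z\}.$$
The complement of this set is ancestral (Lemma 2), so it can safely be used for splitting.

**Break**$(\mathbf F)$, with $m=|\mathbf F|$, repeats independent *trials* until one succeeds. A trial proceeds as follows.

1. Choose distinct $X,Y\in\mathbf F$ and $r\in\{1,\dots,2m\}$ uniformly at random.
2. Form $\mathbf Z$ by independently including each vertex of $\mathbf I$ with probability $1/2$, and each vertex of $(\mathbf F\cap Mb(Y))\setminus\{X\}$ with probability $1/r$.
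3. The trial succeeds if $|\mathbf Z|\le\sqrt m$, $X\perp Y\mid\mathbf Z$, and $X\not\perp Y\mid(\mathbf Z\cup\mathbf F)\setminus\{X,Y\}$.

After a success, form a family $\mathcal Z$ of conditioning sets. It contains all subsets of $\mathbf Z$ of size at most $d$. It also contains a chain that grows from $\mathbf Z$ to $(\mathbf Z\cup\mathbf F)\setminus\{X,Y\}$ one vertex at a time. For each $\mathbf Z'\in\mathcal Z$, test all pairs in $\mathbf F\setminus\mathbf Z'$ given $\mathbf Z'$.

These tests determine $\mathbf F\cap Col(X,Y',\mathbf Z')$ for every $\mathbf Z'\in\mathcal Z$ and every $Y'\in\mathbf F$ with $X\perp Y'\mid\mathbf Z'$. Go through these sets in turn. Whenever one contains exactly one of two vertices of $\mathbf F$ that still share a part, compute the whole set $Col(X,Y',\mathbf Z')$ and split all parts after $\mathbf A$ by it.

Let $\delta$ be the number of Mb-pairs that share a part before the call but not after it. The following proposition is the core of the upper bound.

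**Proposition 4.** *Let $d\ge13$ and suppose the invariant has held so far. A call to Break preserves the invariant and increases the number of parts. Conditioned on the execution before the call,*
$$\mathbb E[\text{number of trials}]\le\mathcal O_d(m^{d-5})\cdot\mathbb E[m+\delta].$$

The idea is that a random set containing the parents of $X$ can fail to separate only by containing vertices that open colliders. If there are many such vertices, success is rare. However, a single success then identifies all of them.

### 3.4 Analysis

We first state the guarantee for the algorithm.

**Theorem 1.** *Let $d\ge13$. On every MAG in $\mathfrak M(n,d,\Delta)$, SPLIT terminates with probability one and outputs the correct PAG. Its expected number of CI tests is*
$$\mathcal O_d\big(n^2+n\Delta^{d-4}\big).$$

The next theorem shows that none of these exponents can be reduced.

**Theorem 2.** *Let $d\ge8$. Suppose an algorithm, which may know $d$ and $\Delta$, outputs the correct adjacencies with probability at least $2/3$ on every MAG in $\mathfrak M(n,d,\Delta)$. Then its worst-case expected number of CI tests is*
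$$\Omega_d\Big(n^2+\frac{n\Delta^{d-4}}{\log^{2d-6}\Delta}\Big).$$

The choice $\Delta=n$ places no restriction on districts and gives the following.

**Corollary 1.** *For fixed $d\ge13$, the optimal worst-case expected number of CI tests for learning MAGs of maximum degree $d$ is $\mathcal O_d(n^{d-3})$ and $\Omega_d(n^{d-3}/\log^{2d-6}n)$.*

## 4 Concluding Remarks

On MAGs of fixed degree $d\ge13$, the factor $\Delta^22^\Delta$ in the bound of L-MARVEL can be replaced by $\Delta^{d-4}$, and by no smaller power of $\Delta$. Quadratically many tests therefore suffice until $\Delta$ reaches $n^{1/(d-4)}$, and this threshold is sharp up to logarithmic factors.

Our results concern exact CI answers. The constants grow quickly with $d$, and we make no claim about finite samples. The MAGs used in Theorem 2 have chordless undirected cycles. They belong to the general problem posed in [1, 3], but not to the chordal subclass on which L-MARVEL is analyzed. For that subclass we claim only the upper bound.

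# Appendix

## A Proofs

### A.1 Preliminary lemmas

The first two lemmas collect standard facts [2, 9, 12], which we prove in the form we need. They hold in every ancestral graph. A walk is *open* given $\mathbf Z$ if all its colliders are in $\mathbf Z$ and all its non-colliders are outside $\mathbf Z$.

**Lemma 1.** *For distinct $X,Y\notin\mathbf Z$, the following are equivalent.*

1. *$X\not\perp Y\mid\mathbf Z$.*
2. *Some walk between $X$ and $Y$ is open given $\mathbf Z$.*
3. *Some walk between $X$ and $Y$ has its non-colliders outside $\mathbf Z$ and its colliders in $Anc(\mathbf Z\cup\{X,Y\})$.*

*Moreover, every open walk between $X$ and $Y$ stays in $Anc^+(\mathbf Z\cup\{X,Y\})$.*

*Proof.* No arrowhead meets an undirected edge. So after entering a vertex through an arrowhead, a walk follows directed edges until it reaches a collider or its end. This observation gives the last assertion.

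Clearly 2 implies 3. To see that 3 implies 1, cut out the portion between two occurrences of a vertex. If the merged occurrence is a non-collider, so was one of the original two. If it is a collider, the observation makes it an ancestor of an original collider or endpoint. Repeating this gives an m-connecting path.

Now assume 1 and take an m-connecting path. A collider outside $Anc(\mathbf Z)$ has a directed path to an endpoint that avoids $\mathbf Z$. Substitute this directed path for the portion between the collider and that endpoint. This reduces the number of colliders. Once all colliders are in $Anc(\mathbf Z)$, insert at each of them a shortest directed path to $\mathbf Z$ and back. The result is open. ∎

**Lemma 2.**

*(a) The set $R(X)\setminus\{X\}$ is closed under descendants and disjoint from $Anc^+(X)$. If the first step of a walk from $X$ is not to $In(X)$, then its first collider, or its end if there is no collider, lies in this set. For $Y\notin In(X)\cup\{X\}$, we have $X\not\perp Y\mid In(X)$ if and only if $Y\in R(X)$.*

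*(b) An irreducible separator of $X,Y$ is contained in $Anc^+(\{X,Y\})$.*

*(c) If $X\perp Y\mid\mathbf Z$, the complement of $Col(X,Y,\mathbf Z)$ is ancestral. If also $X\not\perp Y\mid\mathbf Z\cup\{W\}$, then $W\in Col(X,Y,\mathbf Z)$.*

*(d) Let $\mathbf B\ni X,Y$ be ancestral, and let $(Mb(X)\cap\mathbf B)\setminus\{Y\}\subseteq\mathbf Z\subseteq\mathbf B\setminus\{X,Y\}$. Then $X\not\perp Y\mid\mathbf Z$ if and only if a collider path inside $\mathbf B$ joins $X$ and $Y$.*

*Proof.* (a) Since the graph is ancestral, $R(X)\setminus\{X\}=De(Ch(X)\cup Sp(X))$, and this set avoids $Anc^+(X)$. The walk enters a child or spouse of $X$ through an arrowhead and then follows directed edges, which proves the second claim. Consequently, an open walk from $X$ to $Y$ given $In(X)$ has no collider and ends in $R(X)$. Conversely, a directed path from a child or spouse of $X$ avoids $In(X)$.

(b) Suppose a separator $\mathbf Z$ has an element outside $Anc^+(\{X,Y\})$. Choose such an element $T$ with no proper descendant in $\mathbf Z$. By Lemma 1, an open walk between $X$ and $Y$ given $\mathbf Z\setminus\{T\}$ would avoid $T$, and so would be open given $\mathbf Z$. Hence $T$ can be dropped.

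(c) For $W\in Col(X,Y,\mathbf Z)$, concatenate open walks from $X$ to $W$ and from $W$ to $Y$. By Lemma 1, the junction is a collider outside $Anc(\mathbf Z\cup\{X,Y\})$. Thus $W\notin\mathbf U$, and every child of $W$ lies outside $\mathbf Z\cup\{X,Y\}$. Both walks extend to such a child, so it is in $Col(X,Y,\mathbf Z)$ too.

For the second claim, an open walk given $\mathbf Z\cup\{W\}$ must visit $W$. Its portions up to the first visit and from the last visit are open given $\mathbf Z$.

(d) The interior of such a collider path lies in $\mathbf Z$. Conversely, take an m-connecting path. Following tails along it shows that it stays in $\mathbf B$. Its first non-collider would lie in $Mb(X)\cap\mathbf B$ and hence in $\mathbf Z$, so it has none. ∎

The next lemma explains the exponent. Consider a call to Break with $\mathbf F=H(V)\cup\{V\}$, under the invariant. Suppose, as Proposition 3 guarantees, that $|\mathbf I|\le d$ and that every edge between $\mathbf A$ and $\mathbf C$ meets $\mathbf I$.

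**Lemma 3.** *The subgraph induced by $\mathbf C$ has a district $\mathbf D$ with $\mathbf D\cup(Pa(\mathbf D)\cap\mathbf C)\subseteq\mathbf F$ in which $\Omega_d(m)$ vertices $X$ satisfy both of the following.*

1. *Either $|Pa(X)|\le d-3$ or $|R(X)|\le3$.*
2. *$|\mathbf D\setminus(R(X)\cup Pa(X))|=\Omega_d(m)$.*

*Proof.* In the subgraph induced by $\mathbf A\cup\mathbf C$, consider the at most $d+1$ districts $\mathbf E$ that contain $V$ or one of its children. By Lemma 2(d), $\mathbf F$ is the union of the sets $(\mathbf E\cup Pa(\mathbf E))\cap\mathbf C$ and at most $d$ neighbors of $V$. No vertex of $\mathbf C$ has a child in $\mathbf A$. Therefore some $\mathbf E$ satisfies $|\mathbf E\cap\mathbf C|\ge(m-d)/(d+1)^2$.

At most $d^2$ edges join $\mathbf A$ and $\mathbf C$. So $\mathbf E\cap\mathbf C$ is a union of at most $d^2$ districts of the subgraph induced by $\mathbf C$. Let $\mathbf D$ be the largest of these. Then $|\mathbf D|=\Omega_d(m)$.

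Call a vertex *special* if it satisfies condition 1. We claim that any five vertices connected by bidirected edges include a special one. If one of them has at least three spouses and children in total in $\mathcal M$, it is special. Otherwise they lie on a path $T_1\leftrightarrow\dots\leftrightarrow T_5$ in which $T_2,T_3,T_4$ have no children and no other spouses. Then $R(T_3)=\{T_2,T_3,T_4\}$, which proves the claim.

Every vertex of $\mathbf D$ is therefore within distance four of a special vertex of $\mathbf D$. The number $q$ of special vertices of $\mathbf D$ not adjacent to $\mathbf A$ satisfies $q\ge|\mathbf D|/d^5-d^2=\Omega_d(m)$.

Put $\theta=q/(4d+8)$. Call one of these $q$ vertices $X$ *poor* if $|\mathbf D\setminus R(X)|\le\theta$, and let $b$ be the number of poor vertices. By Lemma 2(a), a poor vertex has at most $\theta+1$ ancestors in $\mathbf D$.

Count the ordered pairs $(X,X')$ of poor vertices with $X\in R(X')$. There are at least $b(b-\theta)$. In each such pair, $X'$ or one of its spouses is an ancestor of $X$. That ancestor lies in $\mathbf A\cup\mathbf C$, and hence in $\mathbf D$, because $X'$ is not adjacent to $\mathbf A$. So there are at most $b(d+1)(\theta+1)$ pairs. It follows that
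$$b\le(d+2)\theta+d+1\le q/2$$
when $m_0$ is large. The remaining vertices, at least $q/2$ of them, satisfy both conditions. ∎

### A.2 Main results

**Proof of Proposition 1.** As the table grows, the set (2) can only grow, and it lies in $Mb(X)$. This proves the counting assertion.

We next check that
$$Cl(\mathbf X)\subseteq Anc^+(\mathbf X).\tag{3}$$
Rule 1 respects this inclusion by Lemma 2(b). For Rule 2, suppose some $T_i$ lies outside $Anc^+(\{T_0,T_l\})$. Choose such a vertex with no proper descendant in the sequence. Lemma 2(b) makes it a proper ancestor of $T_{i-1}$ or $T_{i+1}$, a contradiction.

Suppose that at termination a non-adjacent Mb-pair $\{X,Y\}\subseteq\mathbf B$ has no entry. Put
$$\mathbf W=Cl(\{X,Y\}\cup In(X)\cup In(Y)),\qquad\mathbf Z=(\mathbf W\cap Mb(X))\setminus\{Y\}.$$
The routine found $X\not\perp Y\mid\mathbf Z$, so there is an open walk between $X$ and $Y$. If $Y\in Anc^+(X)$, then $In(X)\subseteq\mathbf Z\subseteq Anc^+(X)$ by (3), and the walk contradicts Lemma 2(a). By symmetry, in every such missing pair neither vertex belongs to $Anc^+$ of the other.

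Choose a missing pair with $Anc^+(\{X,Y\})$ minimal under inclusion. The vertices $X,Y$ are the only members of $Anc^+(\{X,Y\})\setminus\mathbf U$ with no proper descendant in that set. So any other missing pair inside $Anc^+(\{X,Y\})$ would give a strictly smaller set. Together with line 2 of Algorithm 1, this shows:

> $(*)$ Every other non-adjacent pair in $Anc^+(\{X,Y\})$ that has a common adjacent vertex has an entry.

Follow the open walk from its last visit to $X$ until it next visits a vertex $T\in\mathbf W\setminus\mathbf Z$. Then $T=Y$ or $T\notin Mb(X)$. This portion stays in $Anc^+(\{X,Y\})$, its colliders are in $\mathbf Z$, and its non-colliders are outside $\mathbf W$. List its endpoints and colliders in order as
$$X=W_0,\ W_1,\ \dots,\ W_j=T.$$

Call a walk between vertices of $\mathbf W$ a *link* if its non-colliders are outside $\mathbf W$ and each of its colliders is an ancestor of one of its ends. Consecutive members of the list are joined by links.

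While some interior $W_i$ is an ancestor of $W_{i-1}$ or $W_{i+1}$, equality included, delete it from the list and concatenate its two links. The concatenation is again a link. We prove two properties of this process.

*The pair $\{X,Y\}$ never appears consecutively.* If $T\ne Y$, then $Y$ is not on the list. Suppose $T=Y$. The first step cannot be to $In(X)$, since it would give a non-collider in $\mathbf W$. Likewise, the last step cannot be from $In(Y)$. Initially $j\ge2$, since otherwise the walk would follow directed edges and enter $Y$ from a parent. Lemma 2(a) gives
$$W_1\in R(X)\setminus\{X\},\qquad W_{j-1}\in R(Y)\setminus\{Y\}.\tag{4}$$
No vertex of $Anc^+(\{X,Y\})$ lies in both sets, so (4) forces $j\ge3$. The vertex $W_1$ can be deleted only as an ancestor of $W_2$, and symmetrically for $W_{j-1}$. Hence every deletion preserves (4), and $j$ stays at least three.

*Consecutive members are equal or adjacent.* Consider an initial link with distinct ends. It has no collider. If three consecutive vertices $S,S',S''$ on it have $S=S''$, or have $S$ adjacent to $S''$, take the shortcut. This creates no collider:

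- If $S=S''$, the repeated edge is undirected or points into $S$, so $S$ does not become a collider.
- If $S$ and $S''$ are adjacent, a tail at $S$ on the old edge means $S\in\mathbf U$ or $S\to S'\to S''$. In both cases the new edge has a tail at $S$. The same holds at $S''$.

When no shortcut remains, each triple has distinct non-adjacent ends, and its middle vertex lies in every separator of those ends. The ends are not $\{X,Y\}$, by the first property. By $(*)$ and Rule 2, the whole shortened walk lies in $\mathbf W$. Its interior must therefore be empty, so its ends are adjacent.

Now suppose that deleting $W_i$ makes two distinct non-adjacent vertices consecutive. Both are adjacent to $W_i$. By $(*)$ and Rule 1, a subset of $\mathbf W$ separates them. This contradicts Lemma 1 applied to their link, and the second property follows.

When the process ends, each interior $W_i$ is outside $\mathbf U$ and is an ancestor of neither $W_{i-1}$ nor $W_{i+1}$. Thus the list is a walk in $\mathcal M$ whose interior vertices are all colliders. Removing loops shows that $T\in Mb(X)$, so $T=Y$. But these colliders lie in $Anc(\{X,Y\})$ by (3). By Lemma 1, no set separates $X$ and $Y$, contradicting maximality. ∎

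**Proof of Proposition 2.** Since $\mathbf U\subseteq\mathbf A$, the set $\mathbf A\cup\{V\}$ is ancestral and $In(V)=Pa(V)$. By Proposition 1, it suffices to show $Pa(V)\in\mathcal P(V)$. This is immediate if $|Pa(V)|\le\lfloor d/2\rfloor$. Otherwise the routine considers $\mathbf S=Sp(V)\cap\mathbf A$ with $\mathbf K_S=Ch(S)\cap\mathbf A$ for each $S\in\mathbf S$.

For this choice, we claim that the marked set is $De(\mathbf S)\cap\mathbf A$. If $T_{i-1}$ is a proper ancestor of $T_i$ and $T_i\in Sep(T_{i-1},T_{i+1})$, then Lemma 2(b) makes $T_i$ a proper ancestor of $T_{i+1}$. So only descendants are marked. Conversely, a shortest directed path from $\mathbf S$ to a vertex of $\mathbf A$ stays in $\mathbf A$. The ends of each consecutive triple on it are non-adjacent. They therefore have an entry, which must contain the middle vertex. This proves the claim.

The set $\mathbf B=(\mathbf A\setminus De(\mathbf S))\cup\{V\}$ is ancestral, because no parent of $V$ descends from a spouse of $V$. In $\mathbf B$, the vertex $V$ is adjacent only to its parents. By Lemma 2(d), the set added in step 2 is $Pa(V)$. ∎

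**Proof of Proposition 3.** The case $\mathbf A=\varnothing$ is trivial, so suppose $\mathbf A\neq\varnothing$ and hence $\mathbf U\subseteq\mathbf A$. Since $\mathbf Z\subseteq\mathbf A$, an open walk from $T$ to a vertex of $\mathbf C$ extends to each child of that vertex. So a split by $\mathbf W$ preserves the invariant. Both new parts are non-empty because $V\in\mathbf W\ne\mathbf C$. If the routine returns without splitting, every Mb-pair between $\mathbf A\setminus\mathbf I$ and $\mathbf C$ has an entry, so no edge joins these sets.

It remains to bound $|\mathbf I|$. Choose $V_0\in\mathbf C$ with no parent in $\mathbf C$, so that $\mathbf A\cup\{V_0\}$ is ancestral. Attach$(V_0)$ was called after each change to $Mb(V_0)\cap\mathbf A$. By Proposition 2 applied to the last such call, if any, every non-adjacent Mb-pair $\{T,V_0\}$ with $T\in\mathbf A$ has an entry. By Lemma 2(b), that entry lies in $\mathbf A$.

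Suppose $T$ is added to $\mathbf I$, so that $\mathbf W=\mathbf C$. Then step 1 found no entry contained in $\mathbf A$, and $T\not\perp V_0\mid Mb(T)\cap\mathbf A$. Lemma 2(d) gives $V_0\in Mb(T)$. By the preceding paragraph, $T$ must be adjacent to $V_0$. Hence $|\mathbf I|\le d$. ∎

**Proof of Proposition 4.** Suppose the part between consecutive prefixes $\mathbf B'\subset\mathbf B$ is split by a set $\mathbf W$ with ancestral complement. The new prefix $\mathbf B'\cup(\mathbf B\setminus\mathbf W)$ is ancestral. So Lemma 2(c) shows that the invariant is preserved.

Along the chain in $\mathcal Z$, the addition of some $W\in\mathbf F$ destroys the independence of $X$ and $Y$. The corresponding set $Col$ contains $W$ and not $X$. Thus the number of parts increases.

Define the *gain* of a trial to be $m+\delta$ if it succeeds, and zero otherwise. If $p$ is the success probability, the expected number of trials is $1/p$ and the expected gain is $p\,\mathbb E[m+\delta]$. So it suffices to prove that the expected gain is $\Omega_d(m^{5-d})$.

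With probability $\Omega_d(1)$, the trial selects one of the vertices $X$ given by Lemma 3. Condition on such an $X$, and put
$$\mathbf P=Pa(X),\qquad\mathbf Y=\mathbf D\setminus(R(X)\cup\mathbf P),\qquad\mathbf Y^*=\mathbf F\setminus(R(X)\cup\mathbf P).$$
Since $X$ has a spouse, $In(X)=\mathbf P$. Define
$$\mathbf W=\{W\in\mathbf F\cap R(X):W\not\perp Y'\mid\mathbf P\text{ for some }Y'\in\mathbf Y^*\}.$$
By Lemma 2(a), $X\notin\mathbf W$. Let $e$ be the number of Mb-pairs between $\mathbf W$ and $\mathbf Y$. Consider the event
$$Y\in\mathbf Y,\qquad\mathbf P\subseteq\mathbf Z\subseteq\mathbf P\cup(\mathbf F\setminus\mathbf W),\qquad|\mathbf Z|\le\sqrt m.\tag{5}$$

*On this event the trial succeeds.* Suppose a walk from $X$ to $Y$ is open given $\mathbf Z$. Cut it at its visits to $\mathbf Z\setminus\mathbf P$. The pieces are open given $\mathbf P$, and each of their ends lies in $(\mathbf F\cap R(X))\setminus\mathbf W$ or in $\mathbf Y^*$. The walk starts in the first set and finishes in the second. So some piece joins the two sets, contrary to the definition of $\mathbf W$. Hence $X\perp Y\mid\mathbf Z$. A bidirected path in $\mathbf D$ gives the dependence required in step 3.

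*On this event $\delta\ge e$.* We have $\mathbf P\in\mathcal Z$. By Lemma 2(a), every vertex of $\mathbf W$ lies in some $Col(X,Y',\mathbf P)$ with $Y'\in\mathbf Y^*$, and none of these sets meets $\mathbf Y$. After the call, no vertex of $\mathbf W$ shares a part with a vertex of $\mathbf Y$.

*Probability of the event.* Put
$$r_0=\big\lceil\max\{e/|\mathbf Y|,\ m^{2/3}\}\big\rceil\le m.$$
At least half of the vertices $Y\in\mathbf Y$ satisfy $|\mathbf W\cap Mb(Y)|\le2r_0$. The trial selects one of them with probability $\Omega_d(1)$. It selects $r\in[r_0,2r_0]$ with probability at least $r_0/(2m)$.

Fix such $Y$ and $r$. Every parent of $X$ lies in $\mathbf I$ or in $\mathbf F\cap Mb(Y)$, by Lemma 3 and because $X,Y\in\mathbf D$. We have the following bounds.

- With probability at least $2^{-d}(2r_0)^{-|\mathbf P|}$, the set $\mathbf Z$ contains $\mathbf P$ and avoids $\mathbf I\setminus\mathbf P$.
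- Independently, it avoids $\mathbf W$ with probability at least $(1-1/r_0)^{2r_0}\ge1/16$.
- Given both events, $\mathbb E|\mathbf Z|\le d+m^{1/3}$. For large $m_0$, we thus have $|\mathbf Z|\le\sqrt m$ with probability at least $1/2$.

Therefore, conditioned on $X$, the expected gain is
$$\Omega_d\big(r_0^{\,1-|\mathbf P|}\,(m+e)/m\big).\tag{6}$$

If $e/|\mathbf Y|\le m^{2/3}$, then (6) is $\Omega_d(m^{-2(d-1)/3})$. This is $\Omega_d(m^{5-d})$ because $d\ge13$.

Otherwise $|R(X)|\ge|\mathbf W|\ge e/|\mathbf Y|>3$, so $|\mathbf P|\le d-3$ by Lemma 3. Moreover, $e\ge r_0|\mathbf Y|/2=\Omega_d(r_0m)$. Hence (6) is $\Omega_d(r_0^{5-d})$, which is $\Omega_d(m^{5-d})$. ∎

**Proof of Theorem 1.** Lemma 2(d) justifies lines 1 and 2. Splits preserve the invariant by Propositions 3 and 4. In line 4(d) we have $In(X)\subseteq\mathbf I\cup H(X)$ for every $X\in\mathbf C$, so the enlarged $\mathbf A$ is solved by Proposition 1.

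Each round either increases the number of parts or adds a part to $\mathbf A$. There are thus at most $2n$ rounds, and each finishes with probability one. At the end $\mathbf O$ is solved, and [14] gives the correct PAG.

By (1), there are $\mathcal O_d(n\Delta)$ Mb-pairs. Every separator that is recorded has size $\mathcal O_d(\Delta)$, so recording it costs $\mathcal O_d(\Delta^2)$ tests. We count all tests as follows.

- **Line 1** uses $\binom n2$ tests.
- **Recording** is done for $\mathcal O_d(n\Delta^2)$ pairs and costs $\mathcal O_d(n\Delta^4)$ in total.
- **FindInterface** executes step 3 at most $d+1$ times per round, which costs $\mathcal O_d(n^2)$ in total. Each of its other iterations performs one test and records a new Mb-pair.
- **Line 4(b)** costs $\mathcal O_d(n\Delta^2)$. Indeed, the partition is only ever refined, so all prefixes that occur are nested. For each $X$, they have at most $|Mb(X)|+1$ different intersections with $Mb(X)$.
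- **Separate in line 4(d)** uses families of size $\mathcal O_d(1)$ and treats each Mb-pair in at most one round. By Proposition 1, it costs $\mathcal O_d(n\Delta^2)$.
- **Attach** is called $\mathcal O_d(n\Delta)$ times. Each call has $\mathcal O_d(\Delta^{\lfloor d/2\rfloor})$ candidates. Building a candidate and using it in Separate costs $\mathcal O_d(\Delta^2)$. The total is $\mathcal O_d(n\Delta^{\lfloor d/2\rfloor+3})$.
- **Processing a successful trial** costs $\mathcal O_d(\Delta^{d/2+2})$ tests on pairs in $\mathbf F$, and this happens at most $n$ times. Each full computation of a set $Col$ costs at most $2n$ tests and creates a new part. These computations cost at most $2n^2$ in total.
- **Trials** use at most two tests each. Over the whole execution, the sum of $m+\delta$ is $\mathcal O_d(n\Delta)$, because there are at most $n$ calls and each Mb-pair contributes to $\delta$ at most once. Summing Proposition 4 over the calls bounds the expected number of trials by $\mathcal O_d(n\Delta^{d-4})$.

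For $d\ge13$, every term is $\mathcal O_d(n^2+n\Delta^{d-4})$. ∎

## B The worst-case structure

We construct a MAG in which a random test of any size almost always reports dependence. Small conditioning sets leave a collider-free connection open. Large ones open a long bidirected path. Sets of intermediate size open most of that path and leave detours around the rest.

### B.1 Construction

Let $k=d-3\ge5$, let $\Delta$ be sufficiently large in terms of $d$, and put $h=\lceil(k+1)\log_2\Delta\rceil$. Choose the largest integer $\ell$ for which
$$m=4\ell(2h+1)+4h+4\ell h(k-1)\le\Delta.$$
Then $m\ge\Delta/2$, $\ell\ge h\ge4$, and $m/\ell=\mathcal O_d(\log m)$. We build a graph $\mathcal G$ on $m$ vertices.

**Spine.** Take a bidirected path with $4\ell(2h+1)$ vertices, and color each vertex by its position modulo 4. Divide the path into $4\ell$ consecutive *blocks* of length $2h+1$. The middle vertex of a block is its *joint*, and the other vertices are *early*. The two vertices at distance $t$ from a joint, for $1\le t\le h$, form a *mirror pair*. Since the block length is odd, there are $\ell$ joints of each color.

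**Pendants.** The last vertex of each of the first $4h$ blocks is a *host*. Give each host a new spouse, its *pendant*, whose color differs from that of the host by 2. There are $h$ pendants of each color.

**Directed paths.** For each color, run a directed path through all vertices of that color. It visits the early vertices in left halves of blocks, then those in right halves, then the joints, and then the pendants. Within each group it follows the order of the spine.

**Undirected part.** Create an undirected clique of size $k-1$ for each mirror pair. Arrange the cliques in a cycle and join consecutive cliques by undirected perfect matchings. These vertices form $\mathbf U$.

**Parents in $\mathbf U$.** Assign each early vertex the clique of its mirror pair. Assign each joint the clique of the mirror pair next to it, and each pendant the clique of its host. Every colored vertex receives all vertices of its assigned clique as parents, except that each host omits one.

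Each clique is assigned to at most three vertices, and consecutive vertices on a directed path of one color have different cliques. Every vertex satisfies $|In(X)|=k$, apart from the hosts and the first vertices of the four directed paths. These $4h+4$ exceptional vertices satisfy $|In(X)|=k-1$.

**Lemma 4.** *The graph $\mathcal G$ is a MAG of maximum degree at most $d$.*

*Proof.* A vertex of $\mathbf U$ has $k$ neighbors and at most three children. A host has $k-1$ parents, one child and three spouses. Every other vertex has at most $k$ parents, one child and two spouses. So all degrees are at most $k+3=d$.

No arrowhead meets $\mathbf U$. Outside $\mathbf U$, directed edges follow the four directed paths, whereas bidirected edges join different colors. Hence the graph is ancestral. Note also that the spouses of any vertex have pairwise different colors.

Suppose non-adjacent $X,Y$ have no separator. By Lemma 2(d), there is a collider path $X,T_1,\dots,T_j,Y$ with its interior in $Anc(\{X,Y\})$. The arrowheads give $T_1\notin Anc(X)$ and $T_j\notin Anc(Y)$. So $T_1\in Anc(Y)$, $T_j\in Anc(X)$, and $j\ge2$.

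An edge $X\to T_1$ would imply $T_j\in Anc(Y)$. Hence $X\leftrightarrow T_1$, and symmetrically $T_j\leftrightarrow Y$. All vertices of the path therefore have the color of $X$ or of $Y$. Then $X$ and $T_2$ are spouses of $T_1$ with the same color, a contradiction. ∎

**Lemma 5.** *Fix $0\le s\le m-2$. Choose distinct vertices $X,Y$ of $\mathcal G$ and a set $\mathbf Z$ of $s$ other vertices uniformly at random. Then*
$$\Pr[X\perp Y\mid\mathbf Z]\le\varepsilon,\qquad\text{where }\varepsilon=\mathcal O_d\big((\log^2m/m)^{k}\big)\text{ does not depend on }s.$$

*Proof.* A fixed set of $t$ vertices is contained in $\mathbf Z$ with probability at most $(s/m)^t$. It is disjoint from $\mathbf Z$ with probability at most $(1-s/m)^t$. Put $s_0=k(m/\ell)\ln m=\mathcal O_d(\log^2m)$.

Every vertex is either early or has an edge with an arrowhead into an early vertex. By Lemma 1, no pair is separated by $\mathbf Z$ if the following holds:

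> $(**)$ All early vertices are in $Anc(\mathbf Z)$. Any two of them are joined by a walk that has arrowheads at both ends, colliders in $Anc(\mathbf Z)$, and non-colliders outside $\mathbf Z$.

*Case 1: $s>m/2$.* Except with probability at most $4\cdot2^{-h}\le4m^{-k}$, the set $\mathbf Z$ contains a pendant of each color. The whole spine then lies in $Anc(\mathbf Z)$, and $(**)$ holds.

*Case 2: $s_0<s\le m/2$.* Except with probability at most $4\exp(-s\ell/m)\le4m^{-k}$, the set $\mathbf Z$ contains a joint of each color. All early vertices then lie in $Anc(\mathbf Z)$.

For each mirror pair, fix a common parent in its clique. Except with probability at most $m2^{-h}\le m^{-k}$, every block has a mirror pair $E,E'$ whose chosen parent $T$ is outside $\mathbf Z$. The detour $E\leftarrow T\to E'$ bypasses the joint of that block. These detours and the spine edges between early vertices give $(**)$.

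*Case 3: $s\le s_0$.* Put $\rho=s_0/(m-1)$. Let $B(X)$ be the set of vertices within distance four of $X$, so that $|B(X)|\le d^5$. Since only $4h+4$ vertices are exceptional,
$$\Pr\big[|\mathbf Z\cap B(X)|\ge|In(X)|\big]=\mathcal O_d\Big(\rho^k+\frac hm\rho^{k-1}\Big)=\mathcal O_d(\rho^k).$$
The same bound holds for $Y$.

Call a matching between consecutive cliques *cut* if each of its $k-1$ edges meets $\mathbf Z$. The probability that some two matchings with no common clique are both cut is at most $m^2(2\rho)^{2k-2}$. This is $\mathcal O_d(\rho^k)$ because $k\ge5$. Assume from now on that none of these three events occurs.

If at most one matching is cut, then $\mathbf U\setminus\mathbf Z$ is connected. Otherwise exactly two are cut, they share a clique $\mathbf Q$, and $\mathbf U\setminus(\mathbf Z\cup\mathbf Q)$ is connected. In either case, call this connected set $\mathbf U'$.

We claim that some $T\in\mathbf U\setminus\mathbf Z$ has a directed path to $X$ of length at most two that avoids $\mathbf Z$. This is clear if $X\in\mathbf U$, or if $X$ has a parent in $\mathbf U\setminus\mathbf Z$. Otherwise, $|\mathbf Z\cap B(X)|<|In(X)|$ implies that $X$ has a predecessor on its directed path and that $\mathbf Z\cap B(X)=Pa(X)\cap\mathbf U$. The predecessor is then outside $\mathbf Z$. So are its parents in $\mathbf U$, since they belong to a different clique. This proves the claim.

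Moreover, $T\in\mathbf U'$. Otherwise $T\in\mathbf Q$. One cut matching would then contribute $k-1$ vertices of $\mathbf Z$, and the partner of $T$ in the other would contribute one more. All $k$ vertices would lie in $B(X)$, which we have excluded.

The same argument applies to $Y$. Joining the two directed paths through $\mathbf U'$ gives a collider-free walk that avoids $\mathbf Z$. Hence $X\not\perp Y\mid\mathbf Z$. ∎

### B.2 Proof of Theorem 2

We average over a random input, as in [13]. Suppose the algorithm makes at most $q$ tests in expectation on every input.

*The quadratic term* follows as in [1]. The empty graph and the graph whose only edge is $X\to Y$ differ only in tests of the pair $\{X,Y\}$. The algorithm outputs no edges with probability at least $2/3$ on the first graph and at most $1/3$ on the second. So on the empty graph it tests each pair with probability at least $1/3$, and $q\ge\binom n2/3$. This proves the theorem when $\Delta$ is bounded in terms of $d$.

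*The second term.* For large $\Delta$, fix $t=\lfloor n/m\rfloor\ge n/(2m)$ disjoint groups of $m$ variables. Place a copy of $\mathcal G$ on each group by an independent uniform bijection, and leave the remaining variables isolated. By Lemma 4 and $m\le\Delta$, the result lies in $\mathfrak M(n,d,\Delta)$.

Call a test *internal* to a group if both tested variables belong to that group. Some group receives at most $q/t$ internal tests in expectation. Fix this group. Its bijection affects only its internal tests. The answer to such a test depends on the conditioning set only through its intersection with the group.

Condition on the algorithm's random bits and on the other bijections. Define a *reference run* by answering "dependent" to every internal test and answering all other tests correctly. This run does not depend on the remaining bijection. Put $L=6q/t$. If the real run is correct, then one of the following events occurs.

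1. The real run makes more than $L$ internal tests. By Markov's inequality, the overall probability of this is at most $1/6$.
2. One of the first $\lfloor L\rfloor$ internal tests of the reference run has true answer "independent". By Lemma 5, this has probability at most $L\varepsilon$.
3. The reference run terminates with a correct output. Such an output must contain an edge in the group. A fixed pair is adjacent with probability at most $d/(m-1)$, so this event has probability at most $1/6$.

Thus $2/3\le1/3+L\varepsilon$. Using $k=d-3$ and $\Delta/2\le m\le\Delta$, we obtain
$$q\ge\frac{t}{18\varepsilon}=\Omega_d\Big(\frac nm\cdot\frac{m^{d-3}}{\log^{2d-6}m}\Big)=\Omega_d\Big(\frac{n\Delta^{d-4}}{\log^{2d-6}\Delta}\Big).\qquad∎$$
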